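\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Provable ICA with Unknown Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arora, Ge, Moitra and Sachdeva proved that an invertible matrix $A$ and a noise covariance $\Sigma$ can be learned in polynomial time from samples $y=Ax+\eta$, where $x$ is a vector of random signs and $\eta$ is Gaussian. We give a short elementary proof of their theorem. Pairing two samples into the complex vector $y+iy'$ cancels the noise in the fourth moment. Two matrices read off from this moment are then diagonalized together, and the columns of $A$, including their lengths, are given by a formula. The error analysis rests on one lemma, which says that every matrix that nearly fits the two measurements is nearly correct. The proof also covers independent sources with fourth moment below three and bounded eighth moment.
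\end{abstract}

\section{Introduction}

Consider the following learning problem. We observe independent copies of $y=Ax+\eta$. Here $A$ is an invertible $n\times n$ matrix, $x$ is uniform on $\{+1,-1\}^n$, and $\eta$ is a centered Gaussian vector, independent of $x$, with covariance $\Sigma$. Neither $A$ nor $\Sigma$ is known, and we want both to within $\epsilon$. This is {\em Independent Component Analysis} (ICA) with Gaussian noise. It can also be viewed as learning a mixture of $2^n$ Gaussians centered at the vertices of a parallelepiped.

The noiseless problem was studied by Comon \cite{C} and by Frieze, Jerrum and Kannan \cite{FJK}. Arora, Ge, Moitra and Sachdeva \cite{AGMS} solved the noisy problem in polynomial time. They change basis so that the columns of $A$ become orthogonal (``quasi-whitening''), and then find the columns one at a time by local search on the fourth cumulant. Much of their proof is spent on keeping errors from accumulating.

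The simplest alternative we know is that of Hsu and Kakade \cite[Theorem 4]{HK}. If $H(u)$ is the Hessian of the fourth cumulant, then for random $u,v$ the eigenvectors of $H(u)H(v)^{-1}$ are the columns of $A$ up to scale. This is an instance of simultaneous diagonalization \cite{LRA}, often named after Jennrich; see also Yeredor \cite{Y}. Their statement concerns exact moments. Error analyses of such methods appear in \cite{GVX,BCMV,HGS}. To reach the theorem of \cite{AGMS} along this route, one has to
\begin{enumerate}\itemsep 0pt
\item[(a)] control the inverse of the random matrix $H(v)$ and of its estimate;
\item[(b)] separate eigenvalues that are ratios of random quantities;
\item[(c)] show that a perturbed nonsymmetric matrix is still diagonalizable, and match its eigenvalues and eigenvectors to the true ones;
\item[(d)] estimate the lengths of the columns in a further step.
\end{enumerate}
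Another route is to whiten first and then use a symmetric eigenproblem or the tensor power method \cite{AFHKL,HK,AGHKT}. Those analyses follow the error through the whitening matrix, the whitened tensor, its decomposition, and the return to the original basis.

\subsection{Our results and techniques}

\begin{theorem}[Main, informal; due to \cite{AGMS}]
With high probability, $A$ (up to the order and signs of its columns) and $\Sigma$ can be learned to additive error $\epsilon$ with time and samples polynomial in $n$, $1/\epsilon$, $\|A\|$, $\|A^{-1}\|$ and $\|\Sigma\|$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. Our contribution is its proof, which makes three simplifications.

First, we obtain the cumulant as an ordinary moment of $y+iy'$. There are no correction terms to cancel or to estimate.

Second, we contract this moment once with the identity and once with a random matrix. The first contraction is always well conditioned, which removes (a). The eigenvalues become linear in the randomness, which reduces (b) to a fact about the uniform distribution on an interval. The diagonalizing matrix has columns $|a_k|a_k$, where $a_k$ is the $k$-th column of $A$, so (d) is just a division.

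Third, we do not follow errors through the computation. Lemma~\ref{lem:unique} looks only at the final factorization. It replaces both (c) and the perturbation analysis of whitening, and it absorbs the error of the eigenvalue routine as well.

Several ingredients come from earlier work. The contractions are the cumulant matrices of Cardoso and Souloumiac \cite{CS}. Belkin, Rademacher and Voss \cite{BRV,VBR} used the contraction with the identity for noisy ICA. Our complex moment is a two-sample variant of Good's formula for cumulants \cite{G}, and pairs of samples are also used in \cite{AGMS}. He and Kressner \cite{HeK} analyze randomized diagonalization of symmetric pairs, including definite ones. The middle step of Lemma~\ref{lem:unique} is the residual estimate behind the Davis--Kahan theorem \cite{DK}, for a single vector. We prove everything that we use, except for the textbook convergence rate of Jacobi's eigenvalue method.

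Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We fix a number $L\ge1$ with
\[
\|A\|,\ \|A^{-1}\|,\ \|\Sigma\|^{1/2}\le L,\qquad\text{so that}\qquad 1/L\le |a_k|\le L .
\]
The parameter $\lambda_{\min}(A)$ of \cite{AGMS} is used in their proofs as the least singular value $1/\|A^{-1}\|$, and we read it that way.

\section{Denoising and quasi-whitening with complex samples}

Let $y'$ be an independent copy of $y$ and put $z=y+iy'$. For a real $n\times n$ matrix $G$ define
\[
K(G)=-\tfrac14\E\big[(z^TGz)\,zz^T\big].
\]
These are plain transposes, with no complex conjugation.

\begin{lemma}[Denoising]\label{lem:denoise}
$K(G)=\sum_{k=1}^n (a_k^TGa_k)\,a_ka_k^T$.
\end{lemma}

\begin{proof}
Write $y=B\xi$, where $B=[\,A\ \ \Sigma^{1/2}\,]$ has columns $b_1,\dots,b_{2n}$, and $\xi$ consists of $x$ followed by $n$ independent standard Gaussians. Then $z=B\omega$, where the variables $\omega_k=\xi_k+i\xi'_k$ are independent. Since $\xi_k$ has mean $0$ and variance $1$,
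\[
\E\omega_k=0,\qquad \E\omega_k^2=0,\qquad \E\omega_k^4=2\E\xi_k^4-6 .
\]
Unless four indices $j,k,l,p$ are all equal, one of them occurs exactly once or exactly twice, and then $\E[\omega_j\omega_k\omega_l\omega_p]=0$. Expanding $K(G)$ therefore gives
\begin{equation}\label{eq:general}
K(G)=\sum_{k=1}^{2n}\frac{3-\E\xi_k^4}{2}\,(b_k^TGb_k)\,b_kb_k^T .
\end{equation}
The coefficient is $1$ for a random sign and $0$ for a Gaussian.
\end{proof}

\subsection{Quasi-whitening via $K(I)$}

Let $C$ be the matrix with columns $c_k=|a_k|a_k$. Let $\Lambda$ be diagonal with entries $\lambda_k=a_k^TGa_k/|a_k|^2$. Lemma~\ref{lem:denoise} says that
\begin{equation}\label{eq:pair}
M:=K(I)=CC^T,\qquad N:=K(G)=C\Lambda C^T .
\end{equation}
Since $C=A\,\diag(|a_k|)$, we have $\|C\|,\|C^{-1}\|\le L^2$. We also need the covariance $S=\E[yy^T]=AA^T+\Sigma$.

\begin{definition}\label{def:emp}
Given $2m$ samples, form $z_t=y_t+iy'_t$ for $t=1,\dots,m$, and let
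\[
\wh M=-\frac1{4m}\mathrm{Re}\sum_t (z_t^Tz_t)\,z_tz_t^T,\qquad
\wh N=-\frac1{4m}\mathrm{Re}\sum_t (z_t^TGz_t)\,z_tz_t^T,\qquad
\wh S=\frac1m\sum_t y_ty_t^T .
\]
\end{definition}

These matrices are real and symmetric, and their expectations are $M$, $N$ and $S$.

\begin{lemma}\label{lem:sample}
Fix $G$ with $\|G\|\le1$, and let $\theta>0$. With probability $1-O(n^4L^8/(m\theta^2))$, each of $\wh M-M$, $\wh N-N$ and $\wh S-S$ has Frobenius norm at most $\theta$.
\end{lemma}

\begin{proof}
We have $|z|^2\le\|B\|^2|\omega|^2\le 2L^2|\omega|^2$. Here $|\omega|^2$ is a sum of squares of $4n$ real variables, each with eighth moment at most $105$. By convexity, $\E|z|^8\le105\,(8nL^2)^4$. Each estimate is an average of $m$ independent matrices, the $t$-th of which has Frobenius norm at most $1+|z_t|^4$. Its mean squared error is thus $O(n^4L^8/m)$, and Markov's inequality finishes the proof.
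\end{proof}

\section{The algorithm (and notation)}

The algorithm is given $L$, an accuracy $\epsilon\in(0,1]$ and a failure probability $\delta\in(0,1)$. For a large absolute constant $m_0$, set
\[
\gamma=\frac{\delta}{n^4L^2},\qquad
\theta=\frac{\epsilon\gamma}{300\sqrt n\,L^8},\qquad
m=\Big\lceil \frac{m_0\,n^4L^8}{\delta\theta^2}\Big\rceil .
\]
Running time counts arithmetic operations and square roots on real numbers. A {\em signed permutation} is a permutation matrix in which some columns may be negated.

\medskip
\noindent{\bf Step 1:} {\em Draw $G$ with independent entries, uniform in $[-1/n,1/n]$.}

\smallskip
\noindent{\bf Step 2:} {\em Compute $\wh M$, $\wh N$ and $\wh S$ from $2m$ samples.}

\smallskip
\noindent{\bf Step 3:} {\em Find a real matrix $\wh C$ and a real diagonal matrix $D$ with $\wh C\wh C^T=\wh M$ and $\|\wh CD\wh C^T-\wh N\|\le\theta$.}

\smallskip
\noindent{\bf Step 4:} {\em Divide each column of $\wh C$ by the square root of its length, and call the result $\wh A$. Output $\wh A$ and $\wh\Sigma=\wh S-\wh A\wh A^T$.}

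\medskip
\noindent{\bf Explanation:} Step 3 imitates \eqref{eq:pair}, and Step 4 undoes the map $a\mapsto|a|a$. Step 3 is one symmetric eigenproblem. Compute a Cholesky factorization $\wh M=RR^T$, giving up if $\wh M$ is not positive definite. Then find an orthogonal $U$ with $U^T(R^{-1}\wh NR^{-T})U=D+E$, where $D$ is diagonal and $E$ is small, and put $\wh C=RU$. This gives $\wh C\wh C^T=\wh M$ and $\|\wh CD\wh C^T-\wh N\|\le\|\wh M\|\,\|E\|$.

To find $U$ we use Jacobi's method. Each of its rotations costs $O(n^2)$ operations and multiplies the squared Frobenius norm of the off-diagonal part of a symmetric matrix by at most $1-1/n^2$ \cite[\S8.5]{GVL}. If $\|\wh M\|,\|\wh M^{-1}\|,\|\wh N\|\le2L^4$, then $O(n^2\log(nL/\theta))$ rotations suffice, and we stop after that many.

\begin{theorem}\label{thm:main}
The algorithm uses $O(n^{13}L^{28}/(\epsilon^2\delta^3))$ samples and $O(n^2)$ operations per sample. With probability at least $1-\delta$, there is a signed permutation $\Pi$ such that
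\[
\|\wh A-A\Pi\|_F\le\epsilon\qquad\text{and}\qquad\|\wh\Sigma-\Sigma\|_F\le\epsilon .
\]
\end{theorem}

\begin{proof}
The sample bound is the value of $2m$, and Step 2 dominates the running time. We always have $\|G\|\le\|G\|_F\le1$, and hence $\|\Lambda\|\le1$. By Lemma~\ref{lem:gap} below, the $\lambda_k$ are pairwise at least $\gamma$ apart, except with probability $\delta/2$. By Lemma~\ref{lem:sample}, the three estimates are within $\theta$ of their expectations, except with probability $\delta/2$.

Suppose both events hold. By \eqref{eq:pair}, $M\succeq L^{-4}I$ and $\|M\|,\|N\|\le L^4$. Since $\theta\le L^{-4}/2$, the matrix $\wh M$ is positive definite and $\|\wh M\|,\|\wh M^{-1}\|,\|\wh N\|\le2L^4$. So Step 3 succeeds, and its output satisfies $\|\wh C\wh C^T-M\|\le\theta$ and $\|\wh CD\wh C^T-N\|\le2\theta$. Lemma~\ref{lem:recover} below now gives both error bounds.
\end{proof}

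Taking $\delta$ inverse polynomial in $n$ gives the main theorem of \cite{AGMS} (their Theorems 1.1 and 3.1). We have not tried to reduce the exponents.

\section{Finding all columns at once}

The next lemma treats the case $C=I$ of \eqref{eq:pair}. The general case will follow by a change of basis.

\begin{lemma}\label{lem:unique}
Let $\Lambda=\diag(\lambda_k)$ have entries in $[-1,1]$ that are pairwise at least $\gamma$ apart, where $0<\gamma\le1$. Let $Q$ be a real $n\times n$ matrix and $D=\diag(d_j)$ a real diagonal matrix with
\[
\|QQ^T-I\|\le\tau,\qquad \|QDQ^T-\Lambda\|\le\tau,\qquad\text{where }\tau\le\gamma/40 .
\]
Then there is a signed permutation $\Pi$ such that every column of $Q-\Pi$ has length at most $17\tau/\gamma$.
\end{lemma}

The idea is that each column of $Q$ is almost an eigenvector of $\Lambda$, and so is almost a coordinate vector.

\begin{proof}
The singular values of $Q$ lie in $[1-\tau,1+\tau]$. Fix $j$, and let $q=Qe_j$ and $w=Q^{-T}e_j$, so that $|w|\le2$. Since $QQ^Tw=q$ and $QDQ^Tw=d_jq$, the hypotheses give $|q-w|\le2\tau$ and $|\Lambda w-d_jq|\le2\tau$. Hence
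\[
|(\Lambda-d_jI)\,q|\le4\tau .
\]
Let $\lambda_k$ be an entry of $\Lambda$ nearest to $d_j$. Every other entry is at least $\gamma/2$ from $d_j$. So $q=te_k+r$ for a scalar $t$ and a vector $r$ with $|r|\le8\tau/\gamma$. As $|q|$ is within $\tau$ of $1$, the number $|t|$ is within $\tau+|r|$ of $1$. Thus $q$ is within $\tau+2|r|\le17\tau/\gamma<1/2$ of $e_k$ or of $-e_k$.

If two columns $j\ne j'$ led to the same $k$, then one of the vectors $Q(e_j\pm e_{j'})$ would have length below $1$. But both have length at least $\sqrt2\,(1-\tau)>1$. So $j\mapsto k$ is a permutation.
\end{proof}

\section{Diagonalizing the fourth order cumulant}

It remains to check that the $\lambda_k$ are separated, and to carry Lemma~\ref{lem:unique} back to $A$ and $\Sigma$.

\begin{lemma}\label{lem:gap}
For $G$ as in Step 1, the numbers $\lambda_k$ are pairwise at least $\gamma$ apart with probability at least $1-\gamma n^4L^2/2$.
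\end{lemma}

\begin{proof}
Fix $j\ne k$ and let $X=a_ja_j^T/|a_j|^2-a_ka_k^T/|a_k|^2$, so that $\lambda_j-\lambda_k=\sum_{l,p}X_{lp}G_{lp}$. The vector $v=A^{-T}e_j$ has $|v|\le L$ and $|Xv|=1/|a_j|\ge1/L$. So $\|X\|\ge L^{-2}$, and some entry has $|X_{lp}|\ge1/(nL^2)$. Conditioned on all entries of $G$ other than $G_{lp}$, the difference $\lambda_j-\lambda_k$ is uniform on an interval of length at least $2/(n^2L^2)$. It lies in $(-\gamma,\gamma)$ with probability at most $\gamma n^2L^2$. There are fewer than $n^2/2$ pairs.
\end{proof}

\begin{lemma}\label{lem:recover}
Suppose the $\lambda_k$ lie in $[-1,1]$ and are pairwise at least $\gamma$ apart. Suppose also that $\|\wh C\wh C^T-M\|$, $\|\wh CD\wh C^T-N\|$ and $\|\wh S-S\|_F$ are at most $2\theta$. Then Step 4 yields $\|\wh A-A\Pi\|_F\le\epsilon/(4L)$ for some signed permutation $\Pi$, and $\|\wh\Sigma-\Sigma\|_F\le\epsilon$.
\end{lemma}

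\begin{proof}
By \eqref{eq:pair}, the matrix $Q=C^{-1}\wh C$ satisfies the hypotheses of Lemma~\ref{lem:unique} with $\tau=2L^4\theta\le\gamma/40$. So every column of $\wh C-C\Pi=C(Q-\Pi)$ has length at most $34L^6\theta/\gamma$.

Step 4 applies the map $f(c)=c/\sqrt{|c|}$, which sends $\pm c_k$ to $\pm a_k$. For nonzero vectors $c$ and $c'$,
\[
\sqrt{|c|}\;\big(f(c')-f(c)\big)=(c'-c)+\big(\sqrt{|c|}-\sqrt{|c'|}\big)f(c').
\]
Since $|f(c')|\le\sqrt{|c|}+\sqrt{|c'|}$, the last term has length at most $\big||c|-|c'|\big|\le|c'-c|$. Therefore $|f(c')-f(c)|\le2|c'-c|/\sqrt{|c|}$. Apply this to corresponding columns $c$ of $C\Pi$ and $c'$ of $\wh C$, using $\sqrt{|c_k|}=|a_k|\ge1/L$. The matrix $\Delta=\wh A-A\Pi$ then satisfies
\[
\|\Delta\|_F\le68\sqrt n\,L^7\theta/\gamma\le\epsilon/(4L).
\]
Finally, $\Pi\Pi^T=I$ gives $\|\wh A\wh A^T-AA^T\|_F\le(2L+\|\Delta\|_F)\|\Delta\|_F\le3\epsilon/4$. Since $\Sigma=S-AA^T$, we get $\|\wh\Sigma-\Sigma\|_F\le2\theta+3\epsilon/4\le\epsilon$.
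\end{proof}

\subsection{Other source distributions}

It is remarked in \cite{AGMS} that the signs may be replaced by independent sources with fourth moment below $3$. In that generality the lengths of the columns are not identifiable (see also \cite{VBR}). For example, let each $x_k$ be a sign plus an independent standard Gaussian, divided by $\sqrt2$. Then $\E x_k^4=5/2$, and $y$ has the same law as in the sign model with parameters $A/\sqrt2$ and $\Sigma+AA^T/2$. So we recover the columns up to explicit factors, which can be removed when the fourth moment is known. Like the variance bounds in \cite{AGMS}, ours use eighth moments.

\begin{theorem}
Let the $x_k$ be independent with mean $0$, variance $1$ and $\E x_k^8\le\mu$. Suppose that $\rho_k:=(3-\E x_k^4)/2\ge\rho>0$ for all $k$. With time and samples polynomial in $n,L,\mu,1/\rho,1/\epsilon$ and $1/\delta$, the algorithm recovers $\widetilde A=A\,\diag(\rho_k^{1/4})$ up to a signed permutation and Frobenius error $\epsilon$, with probability at least $1-\delta$. If all $\rho_k$ equal a known value $\rho$, then $A$ and $\Sigma$ are recovered in the same sense.
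\end{theorem}

\begin{proof}
By \eqref{eq:general}, Lemma~\ref{lem:denoise} holds with $\widetilde A$ in place of $A$. Since $\rho\le\rho_k\le1$, we have $\|\widetilde A\|,\|\widetilde A^{-1}\|\le L\rho^{-1/4}$, and we use this number as the new $L$. In Lemma~\ref{lem:sample} the constant $105$ becomes $\max(105,\mu)$, and we increase $m$ in proportion. The rest of the proof uses only Lemma~\ref{lem:denoise} and these norm bounds. It gives $\|\wh A-\widetilde A\Pi\|_F\le\epsilon$ and $\|\wh A\wh A^T-\widetilde A\widetilde A^T\|_F\le3\epsilon/4$. For the last claim, run the algorithm with accuracy $\epsilon\sqrt\rho$, and output $\rho^{-1/4}\wh A$ and $\wh S-\rho^{-1/2}\wh A\wh A^T$.
\end{proof}

\subsubsection*{Conclusions}

The hypothesis that every fourth moment is below $3$ does two jobs here. It makes the sources visible through Gaussian noise, and it makes $K(I)$ positive definite, which keeps Lemma~\ref{lem:unique} short. Sources with fourth moments on both sides of $3$ lie outside the theorem of \cite{AGMS} and outside our proof, although other methods handle them \cite{HK,BRV,GVX}. It would be interesting to have an equally short analysis for that case, or one with a nearly optimal number of samples.

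\end{document}
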